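# Graph topology inference with derivative-penalized kernel LMS: a lower bound on the learning time and a matching construction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Moscu, Borsoi, Richard and Bermudez infer the parents of a node online, with a kernel least-mean-squares (LMS) filter penalized by the norms of its $N$ partial derivatives. We determine how fast this algorithm can learn non-additive links from i.i.d. data when the kernel, dictionary, penalty weight and deterministic step sizes are chosen freely. Learning means that the mean iterate makes a fixed amount of progress while the error and the normalized weights stay bounded in mean square. For white Gaussian inputs and exact derivative covariances, the optimal time to learn products of $k\ge2$ signals is $\Theta(N^{k-1/2})$. The lower bound also holds for every forgetting factor if the edge scores stay bounded in total mean square. Under the published mean-stability condition, the Gaussian kernel needs at least order $N^k/\log^{k+1}N$ iterations, whatever its bandwidth and dictionary. A polynomial kernel attains the optimum, at step sizes for which the algorithm eventually diverges almost surely. For this kernel we find a sharp critical step size and the limiting learning curve below it.

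**Index Terms**—convergence analysis, kernel least mean squares, lower bounds, metastability, nonlinear topology inference.

## I. Introduction

In gene regulation or brain activity, a node may respond to a combination of signals rather than to each signal separately. The online method analyzed in [1] is designed for such networks. It fits one multivariate function per node, penalizes its partial derivatives, and reads the edges from their norms. The analysis in [1] gives approximate moment recursions and the mean-stability condition $0<\mu<2/\lambda_{\max}(R)$, where $R$ is the correlation matrix of the kernel features. It does not say how the convergence time grows with the network, or how much a better design could shorten it.

We answer these questions for a node driven by the product of $k\ge2$ unknown signals among $N$. The inputs are i.i.d. and white Gaussian, and learning is defined in Section IV-A. With exact derivative covariances, which the analysis in [1] also uses, we prove the following.

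1. Every kernel, dictionary, penalty weight and deterministic step-size schedule needs at least $cN^{k-1/2}$ iterations. Without the penalty, or with steps below the mean-square limit of LMS, $cN^k$ are needed (Theorem 1).
2. The configuration analyzed in [1], a Gaussian kernel with $\mu<2/\lambda_{\max}(R)$, needs $cN^k/\log^{k+1}N$ iterations (Theorem 2).
3. A polynomial kernel learns the link, and recovers its parents, in $O(N^{k-1/2})$ iterations (Theorem 5).

The fast regime is metastable. It extends to an explicit critical step size, of order $\sqrt N$ times the mean-square limit. At a fixed fraction of this step size, the filter follows a deterministic learning curve for $\exp\Theta(N^{1-1/k})$ iterations and eventually diverges. Above it, the filter diverges without learning (Theorems 3 and 4).

### A. Prior works

The derivative penalty is due to Rosasco et al. [2]. Sparse and group-sparse LMS filters are studied in [3]–[7]. The mean-square analyses in [4], [6] arrive at the step-size range of plain LMS. For general regressors, that range is contained in $\mu\le2/\operatorname{Tr}R$ [8]. Nascimento and Sayed [9] showed that single runs of LMS can behave very differently from ensemble averages.

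Standard kernel regression needs about $N^k$ samples to fit general polynomials of degree $k$ [10], [11]. Dimension arguments give such bounds for any estimate in the span of the sampled kernel functions [12], and we borrow their use of Bessel's inequality. These bounds do not apply here, because the penalty moves the iterate out of that span. Theorem 5 in fact falls below them. We know of no earlier lower bound on the learning time of the algorithm in [1].

Our bounds concern the convergence of this algorithm and are not information-theoretic. Kernel reweighting [13] and sparse streaming methods [14], [15] exploit sparsity by other means.

### B. Notations and definitions

The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_{L^p}$ is the norm of a random variable. The order on symmetric matrices is $\preceq$. Expectation given the data before time $i$ is $\mathbb E_i$. The vector $\theta_{\mathcal S}$ equals $\theta$ on the index set $\mathcal S$ and zero elsewhere. Positive constants $c,C$ may change from line to line. They never depend on $N$ or the step size, and $o(1)$ refers to $N\to\infty$.

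### C. Paper outline

Sections II and III describe the problem and the algorithm. Section IV gives the lower bounds and analyzes the polynomial kernel. Section V shows that this kernel is order-optimal, and Section VI concludes. Proofs are in the appendices.

## II. Local problem formulation

Fix one node of a graph with $N+1$ nodes. Its signal is

$$d(i)=f(y(i))+\varrho(i),\qquad i\ge0,$$

where $y(i)\in\mathbb R^N$ collects the other signals. The inputs $y(i)$ are i.i.d. The noise is i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$, and is independent of the inputs. Node $m$ is a *parent* if $\partial_mf\not\equiv0$.

Choose in advance a twice differentiable kernel $\kappa$ and a finite dictionary $\mathcal D\subset\mathbb R^N$. The feature vector $s(y)$ stacks $\kappa(y,z)$ and all $\partial\kappa(y,z)/\partial z_m$, for $z\in\mathcal D$. We assume that

$$R=\mathbb E\{ss^\top\},\qquad R_m=\mathbb E\{\partial_ms\,\partial_ms^\top\}$$

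are finite. They are denoted by $R_{ss}$ and $R_{tt,m}$ in [1]. The cost of the model $\gamma^\top s$ is

$$J(\gamma)=\tfrac12\mathbb E(d-\gamma^\top s)^2+\eta\,\Omega(\gamma),\qquad \Omega(\gamma)=\sum_{m=1}^N(\gamma^\top R_m\gamma)^{1/2}.$$

## III. The online algorithm

Starting from $\gamma(0)=0$, the algorithm of [1] computes $e(i)=d(i)-\gamma(i)^\top s(y(i))$ and

$$\gamma(i+1)=\gamma(i)+\mu_i\big[e(i)s(y(i))-\eta g(i)\big],\tag{1}$$

where

$$g(i)=\sum_{m=1}^Ng_m(i),\qquad g_m(i)=\frac{\hat R_m(i)\gamma(i)}{\Delta_m(i)},\qquad \Delta_m(i)=\big(\gamma(i)^\top\hat R_m(i)\gamma(i)\big)^{1/2}.$$

Here $\hat R_m(i)\succeq0$ estimates $R_m$, and $g_m(i)=0$ if $\Delta_m(i)=0$. An edge is declared when the *score* $\Delta_m(i)$ exceeds a threshold. By Cauchy–Schwarz,

$$|w^\top g(i)|\le\sum_m\big(w^\top\hat R_m(i)w\big)^{1/2}\quad\text{for all }w.\tag{2}$$

We call the covariances *exact* if $\hat R_m(i)=R_m$. The estimator suggested in [1] averages the matrices $\partial_ms\,\partial_ms^\top$ with a forgetting factor in $[0,1)$.

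## IV. Theoretical analysis

### A. Assumptions and learning criterion

A *tuning* consists of a kernel, a dictionary, a weight $\eta\ge0$, step sizes and a covariance estimator. We assume throughout:

**A1)** The steps $\mu_i\ge0$ are deterministic. The estimate $\hat R_m(i)$ depends only on inputs up to time $i$, and $\mathbb E\hat R_m(i)\preceq2R_m$.

This allows exact covariances, as well as the estimator of [1], started at zero, with any forgetting factor.

Fix $\varepsilon\in(0,1)$ and $B<\infty$. A tuning *learns $f$ in $T$ iterations* if there is a deterministic reference vector $\bar\gamma$ such that:

**L1)** $J(\bar\gamma)\le J(0)-\varepsilon$ and $\|\mathbb E\gamma(T)-\bar\gamma\|\le(1-\varepsilon)\|\bar\gamma\|$.

**L2)** $\mathbb Ee^2(i)\le B$ and $\mathbb E\|\gamma(i)\|^2\le B\|\bar\gamma\|^2$ for all $i\le T$.

If a minimizer of $J$ improves on zero by $\varepsilon$, then L1 holds once the mean weight error of [1] has shrunk by a factor $1-\varepsilon$. It also holds whenever $J(\mathbb E\gamma(T))\le J(0)-\varepsilon$. Condition L2 excludes a blow-up before time $T$.

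### B. A lower bound for every kernel and dictionary

**Theorem 1.** *Let $\chi_1,\dots,\chi_H$ be orthonormal for the input law, which is arbitrary. Suppose that one tuning learns each of them in $T$ iterations. Then, with $c=c(\varepsilon,B,\sigma)$,*

$$\operatorname{Tr}R\sum_{i<T}\mu_i\ge cH.\tag{3}$$

*If $\eta=0$, then $T\ge cH$. For every $\eta$,*

$$T\ge cH/\sqrt N,\tag{4}$$

*provided that one of the following holds in these runs for all $i\le T$:*

- *(C) $\mathbb E_i\hat R_m(i)\preceq2R_m$ for all $m$;*
- *(S) $\eta^2\sum_m\mathbb E\Delta_m^2(i)\le B$.*

*With exact covariances and (S), the bound on $\mathbb E\|\gamma(i)\|^2$ in L2 can be dropped.*

*Proof.* See Appendix A. ∎

Condition (C) covers exact covariances and forgetting factor zero. Condition (S) puts no restriction on the forgetting factor. In the last statement, taking $\bar\gamma=\mathbb E\gamma(T)$ leaves only hypotheses on the fitted functions. Thus (4) is not an effect of ill-conditioned coordinates.

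For $y\sim\mathcal N(0,I_N)$, the $H=\binom Nk$ products $\chi_S=\prod_{m\in S}y_m$ with $|S|=k$ are orthonormal. Then (4) gives $T\ge cN^{k-1/2}$. If $\mu_i\le2/\operatorname{Tr}R$, then (3) gives $T\ge cN^k$.

### C. A lower bound for the Gaussian kernel

**Theorem 2.** *Let $y\sim\mathcal N(0,I_N)$, $N\ge k\ge2$, and $\kappa(y,z)=\exp(-\|y-z\|^2/2\omega^2)$. If a tuning with all $\mu_i\le2/\lambda_{\max}(R)$ learns every $\chi_S$, $|S|=k$, in $T$ iterations, then*

$$T\ge cN^k/(\log N)^{k+1},\qquad c=c(k,\varepsilon,B,\sigma).$$

*Proof.* See Appendix B. ∎

The constant is independent of the bandwidth, the size and placement of the dictionary, $\eta$, and the forgetting factor. Neither (C) nor (S) is needed.

### D. A polynomial kernel

The remaining results use two further assumptions.

**A2)** The inputs are $\mathcal N(0,I_N)$, and $f$ is a polynomial of degree $k\ge2$ in $y_1,\dots,y_q$. The link $f$ and the numbers $\eta>0$ and $\sigma$ do not depend on $N$. The step size $\mu$ is constant in time.

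**A3)** The estimate $\hat R_m(i)$ is determined before time $i$, and
$$(1-\xi_N)R_m\preceq\hat R_m(i)\preceq(1+\xi_N)R_m,\qquad \xi_N=o(N^{-1/4}).$$

Exact covariances satisfy A3. With probability tending to one, so do sample covariances computed once from $\lceil N^{k-1/2}\log^{k+1}N\rceil$ preliminary inputs (Appendix C).

Let $h=(h_\alpha)_{|\alpha|\le k}$ be the vector of orthonormal Hermite polynomials, of length $M=\binom{N+k}k$. Let $\Gamma$ have columns $h(z)$ and $\partial_mh(z)$, for $z\in\mathcal D$. Take any dictionary for which $\Gamma$ has rank $M$, for example $M$ generic points, and set

$$\kappa(y,z)=h(y)^\top(\Gamma\Gamma^\top)^{-1/2}h(z).\tag{5}$$

Then $s=U^\top h$, where $U=(\Gamma\Gamma^\top)^{-1/2}\Gamma$ and $UU^\top=I$. Hence $\lambda_{\max}(R)=1$ and $\operatorname{Tr}R=M$.

By A3 the iterates stay in the range of $U^\top$, on which $\theta=U\gamma$ is an isometry. We use these coordinates from now on. The features become $h$, and $R_m$ becomes $D_m=\operatorname{diag}(\alpha_m)$. Write $|\theta|_m=(\theta^\top D_m\theta)^{1/2}$. Since $\sum_mD_m\preceq kI$,

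$$|w^\top g(i)|\le(1+\xi_N)\Omega(w),\qquad\Omega(w)\le\sqrt{kN}\,\|w\|.\tag{6}$$

### E. Transient and plateau behavior

Write $f=\theta^{\circ\top}h$, and let $\mathcal P$ be the set of indices supported in $\{1,\dots,q\}$. The minimizer $\theta^*$ of $J$ is supported on $\mathcal P$, because deleting the other coordinates increases neither term of $J$.

On $\mathbb R^{\mathcal P}$, the cost is finite, $1$-strongly convex and independent of $N$. Therefore [16, Ch. III], the inclusion

$$\dot x(t)\in-\partial J(x(t)),\qquad x(0)=0,$$

has a unique Lipschitz solution in $\mathbb R^{\mathcal P}$. Along it $J$ is nonincreasing, and $\|x(t)-\theta^*\|\le e^{-t}\|\theta^*\|$. In particular,

$$\mathcal E(t):=\sigma^2+\|x(t)-\theta^\circ\|^2\le P_d:=\mathbb Ed^2.$$

Define

$$\mu_c=\frac{\eta\sqrt{kN}}{M\sqrt{P_d}},\qquad r=\frac{\eta\sqrt{kN}}{\mu M},\qquad\ell=N^{1-1/k},$$

and, for $\mu<\mu_c$,

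$$u(t)=r-\sqrt{r^2-\mathcal E(t)}.$$

The intuition is an energy balance. If the spurious coefficients have norm $u$, a sample adds about $\mu^2M(\mathcal E+u^2)$ to their energy. If they are spread evenly over the nodes, the penalty removes $2\mu\eta\sqrt{kN}\,u$. The smaller solution of this balance is $u(t)$. At $t=0$ there is no solution when $\mu>\mu_c$.

Let $\tau_\delta$ be the first $i\ge\delta/\mu$ at which one of the following fails:

$$\|\theta_{\mathcal P}(i)-x(\mu i)\|\le\delta,\qquad\big|\,\|\theta(i)-\theta_{\mathcal P}(i)\|-u(\mu i)\big|\le\delta,\qquad\max_{m>q}\Delta_m(i)\le\delta.\tag{7}$$

**Theorem 3.** *Use the kernel (5), assume A2–A3, and fix $\nu\in(0,1)$ and $\delta>0$. There are constants $c,C$ with the following properties.*

*(a) For large $N$ and every $0<\mu\le\nu\mu_c$, with probability at least $1-e^{-c\ell}$, we have $\tau_\delta>e^{c\ell}$ and $\|\theta(i)\|\le C$ for all $i\le e^{c\ell}$.*

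*(b) If $\mu=\nu\mu_c$ and $\delta$ is small enough, then $\mathbb P(\tau_\delta\le e^{C\ell})\to1$.*

*Proof.* See Appendix D. ∎

The squared deviation of a typical run therefore follows $\|x(t)-\theta^*\|^2+u(t)^2$, with $t=\mu i$. No Gaussian hypothesis on the weights and no moment approximation is used.

### F. Stability analysis

**Theorem 4.** *Use the kernel (5), assume A2–A3, and fix $\delta\in(0,1)$.*

*(a) Let $N$ be large. If $\mu\le(2-\delta)/M$, then $\sup_i\mathbb E\|\theta(i)\|^2<\infty$. If $\mu\ge(2+\delta)/M$, then $\|\theta(i)\|\to\infty$ almost surely.*

*(b) Uniformly over $\mu\ge(1+\delta)\mu_c$,*

$$\mathbb P\Big(\inf_{i\ge0}\|\theta(i)-\theta^*\|\ge\|\theta^*\|-\delta\Big)\to1.$$

*Proof.* See Appendix E. ∎

The derivation of the mean-stability condition in [1] does not use the form of the kernel. For (5), the condition reads $\mu<2$. When $\theta^*\ne0$, this interval contains three different regimes.

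| Step size | Behavior with high probability | Behavior as $i\to\infty$ |
|---|---|---|
| $\mu\le(2-\delta)/M$ | follows the curve, with time constant $1/\mu\ge M/2$ | bounded in mean square |
| $(2+\delta)/M\le\mu\le(1-\delta)\mu_c$ | follows the curve up to time $e^{c\ell}$ | diverges a.s. |
| $(1+\delta)\mu_c\le\mu<2$ | never approaches $\theta^*$ | diverges a.s. |

## V. Attaining the lower bound

**Theorem 5.** *Fix $k\ge2$, $\sigma>0$ and $0<\eta<1/k$. Let $y\sim\mathcal N(0,I_N)$, and use the kernel (5) with exact covariances. For a sufficiently small constant $\nu>0$, take $\mu=\nu\mu_c$, with $P_d=1+\sigma^2$, and*

$$T=\lceil1/\mu\rceil=O(N^{k-1/2}).$$

*For large $N$, this tuning learns every $\chi_S$, $|S|=k$, in $T$ iterations, with $\varepsilon=(1-k\eta)^2/2$ and $B$ independent of $N$. Conditions (C) and (S) hold, and $\mathbb E\|\theta(T)-\theta^*\|^2\le\|\theta^*\|^2/4$. Thresholding the scores $\Delta_m(T)$ at $(1-k\eta)/2$ returns exactly $S$ with probability at least $1-e^{-c\ell}$.*

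*Proof.* See Appendix F. ∎

This tuning satisfies the hypotheses of Theorem 1, so the exponent $k-1/2$ is exact.

## VI. Conclusion

For white Gaussian inputs and exact covariances, the best tuning of algorithm (1) learns order-$k$ products, in the sense of L1–L2, in $\Theta(N^{k-1/2})$ iterations. Reaching this order requires the derivative penalty and steps far beyond the mean-square limit of LMS. Within the mean-stability range of [1], it also requires a kernel other than the Gaussian one. We have not settled whether a short-memory covariance estimate that violates both (C) and (S) can do better.

## Appendix A: Proof of Theorem 1

Let $\gamma_j$ be the reference vector for $\chi_j$, and put $b_j=\mathbb E\{s\chi_j\}$. The first part of L1 says

$$\tfrac12\gamma_j^\top R\gamma_j-b_j^\top\gamma_j+\eta\Omega(\gamma_j)\le-\varepsilon.$$

Since $|b_j^\top w|\le(w^\top Rw)^{1/2}$ for all $w$, it follows that

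$$b_j^\top\gamma_j\ge\varepsilon,\qquad\gamma_j^\top R\gamma_j\le4,\qquad\eta\Omega(\gamma_j)\le\tfrac12.\tag{8}$$

For $W\succeq0$, Bessel's inequality applied to the entries of $W^{1/2}s$ gives

$$\sum_jb_j^\top Wb_j\le\operatorname{Tr}(WR).\tag{9}$$

Relabel so that $G=\|\gamma_1\|=\max_j\|\gamma_j\|$. Consider the run with $f=\chi_1$, and put $\Theta=\sum_{i<T}\mu_i$.

**Step 1: the steps must add up.** By L1, $\gamma_1^\top\mathbb E\gamma(T)\ge\varepsilon G^2$. By (2), (8), A1 and L2, iteration $i$ increases $\gamma_1^\top\mathbb E\gamma$ by at most $\mu_i(2\sqrt B+1)$. Together with (8), this gives

$$G^2\le C\Theta,\qquad\sum_j\|b_j\|^2\ge\varepsilon^2H/G^2.\tag{10}$$

Now (9) with $W=I$ proves (3).

**Step 2: an energy inequality.** Fix $W\succeq0$ and expand $\gamma(i+1)^\top W\gamma(i+1)$. The noise $\varrho(i)$ is independent of all other quantities in the update. The quadratic term therefore has mean at least $\mu_i^2\sigma^2\operatorname{Tr}(WR)$. Summing over $i$,

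$$\sigma^2\operatorname{Tr}(WR)\sum_{i<T}\mu_i^2\le\mathbb E\{\gamma(T)^\top W\gamma(T)\}+2K\Theta,\tag{11}$$

where $K=\max_{i<T}|\mathbb E\{\gamma(i)^\top W(es-\eta g)\}|$. Suppose that

$$\operatorname{Tr}(WR)\ge cH/G^2,\qquad\mathbb E\{\gamma(T)^\top W\gamma(T)\}\le CG^2.\tag{12}$$

Using (10) and $\sum\mu_i^2\ge\Theta^2/T$ in (11), we obtain $T\ge cH/(1+K)$.

The choice $W=I$ satisfies (12) by (9), (10) and L2. Also $\mathbb E\{\gamma(i)^\top R\gamma(i)\}\le(1+\sqrt B)^2$ by L2, and $\gamma^\top g=\sum_m\Delta_m$. Thus $K\le C$ if $\eta=0$, and $K\le C\sqrt N$ under (S). This proves these two cases.

**Step 3: the choice of $W$ under (C).** Put

$$L=R+\eta^2\sum_mR_m,\qquad\lambda=\frac{\varepsilon^2}{4G^2}.$$

Let $\Pi$ be the spectral projector of $L$ for $[\lambda,\infty)$. Take $W=\lambda L^{-1}\Pi$, with the inverse taken on the range of $\Pi$. Then

$$W\preceq I,\qquad WLW=\lambda W\preceq L.$$

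We have $|b_j^\top(I-\Pi)\gamma_j|\le\sqrt\lambda\,G=\varepsilon/2$, and (8) gives $\gamma_j^\top L\gamma_j\le5$. Hence

$$\varepsilon^2/4\le(b_j^\top\Pi\gamma_j)^2\le5\,b_j^\top Wb_j/\lambda.$$

With (9), this proves the first part of (12). By L2,

$$\mathbb E\{\gamma(i)^\top WLW\gamma(i)\}=\lambda\,\mathbb E\{\gamma(i)^\top W\gamma(i)\}\le C,\qquad i\le T,\tag{13}$$

which proves the second part.

Since $R\preceq L$, (13) and L2 bound the data term in $K$ by $C$. By (2), (C) and Cauchy–Schwarz, the penalty term is at most $(2N\,\mathbb E\{\gamma^\top WLW\gamma\})^{1/2}$. So $K\le C\sqrt N$, and (4) follows.

Finally, with exact covariances and (S), we have $\mathbb E\{\gamma(i)^\top L\gamma(i)\}\le C$. Then (13) follows from $\lambda W\preceq L$, with no bound on the weights. The rest of Step 3 is unchanged, and gives $K\le C$ if $\eta=0$. ∎

## Appendix B: Proof of Theorem 2

We keep the notation of Appendix A, with the targets indexed by $S$. Put $\beta=1/(1+\omega^2)$. For a center $z$, put $w=\beta z$ and $\Lambda_z=N\beta^2+\|w\|^2$. Gaussian integration gives

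$$m_z:=\mathbb E\kappa(y,z)=(1-\beta)^{N/2}e^{-\beta\|z\|^2/2},\qquad\mathbb E\{\kappa(y,z)\chi_S(y)\}=m_zw^S,$$

where $w^S=\prod_{j\in S}w_j$. It also gives

$$\frac{m_z^2}{\mathbb E\kappa(y,z)^2}=(1-\beta^2)^{N/2}e^{-\|w\|^2/(1+\beta)}\le e^{-\Lambda_z/2}.\tag{14}$$

The correlation of a derivative feature with $\chi_S$ is

$$\frac{\partial(m_zw^S)}{\partial z_j}=m_z\big(-w_jw^S+\beta\mathbf 1_{j\in S}\,w^{S\setminus\{j\}}\big).$$

Square and sum, using $\sum_{|S|=n}(w^S)^2\le\|w\|^{2n}$. The result is

$$\sum_S\|b_S\|^2\le3\sum_{z\in\mathcal D}m_z^2(1+\Lambda_z)^{k+1}.$$

Let $\bar\mu=\max_{i<T}\mu_i$ and $\Lambda=4\log(1+\bar\mu\operatorname{Tr}R)$. For centers with $\Lambda_z\le\Lambda$, use $\sum_zm_z^2\le\|\mathbb Es\|^2\le\lambda_{\max}(R)$. For the others, use (14). Then

$$\bar\mu\sum_S\|b_S\|^2\le3\bar\mu\lambda_{\max}(R)(1+\Lambda)^{k+1}+Ce^{-\Lambda/4}\bar\mu\operatorname{Tr}R\le C(1+\Lambda)^{k+1}.$$

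By (10), $H\le CT(1+\Lambda)^{k+1}$.

It remains to bound $\Lambda$. Immediately after the largest step, the noise alone gives $\mathbb E\|\gamma\|^2\ge\bar\mu^2\sigma^2\operatorname{Tr}R$. By L2 and (10), this quantity is at most $BG^2\le C\bar\mu T$. Thus $\bar\mu\operatorname{Tr}R\le CT$, and

$$\binom Nk\le CT(\log2T)^{k+1}.$$

Either $T\ge N^k$ or $\log2T\le C\log N$. The claim follows in both cases. ∎

## Appendix C: Estimates for Gaussian polynomials

### A. Published inequalities

Let $Q\ne0$ be a polynomial of degree at most $n$ in any number of independent standard Gaussian variables. The constants below do not depend on that number.

**G1)** Hypercontractivity [17, Ch. 5–6] gives $\|Q\|_{L^p}\le(p-1)^{n/2}\|Q\|_{L^2}$ for $p\ge2$. It also gives $\|Q\|_{L^2}\le C\|Q\|_{L^1}$ and $\mathbb P(|Q|\ge t\|Q\|_{L^2})\le Ce^{-ct^{2/n}}$. By Paley–Zygmund, a nonnegative $Q$ exceeds half its mean with probability at least $c$.

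**G2)** The Carbery–Wright inequality [18] gives $\mathbb P(|Q|\le t\|Q\|_{L^2})\le Ct^{1/n}$.

**G3)** Mehler's formula, summed over all multi-indices, is
$$\sum_\alpha t^{|\alpha|}h_\alpha(y)^2=(1-t^2)^{-N/2}e^{t\|y\|^2/(1+t)},\qquad0<t<1.$$
Taking $t=1/N$ shows that $\|h(y)\|^2\le CM$ whenever $\|y\|^2\le2N$.

### B. Feature norms and covariances

Let $\mathcal A$ contain the indices of degree exactly $k$ with $\alpha_1=\dots=\alpha_q=0$. Let $\mathcal B$ contain the remaining indices. Then $\mathcal P\subset\mathcal B$ and $|\mathcal B|=O(N^{k-1})$. For $m>q$, put

$$Y_m=\frac N{kM}\,h_{\mathcal A}^\top D_mh_{\mathcal A}.$$

In $L^2$, and uniformly in $m$,

$$\|h\|^2/M\to1,\qquad\|h_{\mathcal A}\|^2/M\to1,\qquad Y_m-y_m^2\to0.\tag{15}$$

To see this, let $S_j$ be the sum of $h_\alpha^2$ over indices of degree $j$ in a given set of $N-O(1)$ variables. Its mean is $(1+o(1))N^j/j!$. Only $O(N^{2j-1})$ pairs of terms share a variable, so $j!S_j/N^j\to1$ in $L^2$. This proves the first two limits. For the third, write

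$$h_{\mathcal A}^\top D_mh_{\mathcal A}=\sum_{j=1}^kj\,h_j(y_m)^2S_{k-j},$$

where $h_j$ is univariate and $S_{k-j}$ omits the variables $1,\dots,q,m$. The term $j=1$ dominates, and $kM/N\sim N^{k-1}/(k-1)!$.

Write $V=V_i=\mathbb E_ie^2(i)=\sigma^2+\|\theta(i)-\theta^\circ\|^2$. By (6), $\|g\|^2=O(N)=o(M)$. Hence G1 and (15) give, uniformly in $\theta(i)$,

$$\mathbb E_i\|eh-\eta g\|^2=(1+o(1))MV.\tag{16}$$

The same holds for the part of this vector supported on $\mathcal A$.

We also verify the claim made after A3. The nonzero entries of $\partial_mh$ are $\sqrt{\alpha_m}$ times the entries of the vector $\tilde h$ of Hermite polynomials of degree at most $k-1$. So A3 holds for all $m$ if the sample correlation matrix of $\tilde h$ is within $\xi_N$ of $I$ in operator norm. For $n$ samples, with $n$ at least the dimension, Rudelson's theorem [19] bounds the expected distance by

$$C\sqrt{(\log n)/n}\,\big(\mathbb E\|\tilde h\|^{\log n}\big)^{1/\log n},$$

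provided this is below one. For the stated $n$, G1 makes it $O(N^{-1/4}\log^{-1/2}N)$. Markov's inequality gives the claim.

### C. A drift lemma

The next lemma is a truncated form of Hajek's exponential drift argument [20].

**Lemma 1.** *Let $0<\mu\le\mu_c$. Let $Z_i$ be determined before time $i$, with $Z_0\le0$, and let $\tau$ be a stopping time. Put $X_i=Z_{i+1}-Z_i$, and suppose that for $i<\tau$:*

1. *$|X_i|\le\mu\sqrt N(1+\|h(y(i))\|^2/M)\,\Xi_i$. Given the past, $\Xi_i$ is a nonnegative polynomial of degree at most $2k$ in $(y(i),\varrho(i))$, with mean at most $C$.*
2. *$\mathbb E_iX_i\le-c\mu$ whenever $Z_i>0$.*

*Then for each $\delta>0$ there is $c'>0$ such that, for large $N$,*

$$\mathbb P\big(Z_i\ge\delta\text{ for some }i\le\min(\tau,e^{c'\ell})\big)\le e^{-c'\ell}.$$

*Proof.* Let $\mathcal G_i=\{\|y(i)\|^2\le2N,\ \Xi_i\le\ell^k\}$. By G1 and the chi-square tail bound, its complement has conditional probability at most $Ce^{-c\ell}$.

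Put $\lambda=c_1\ell$. Since $\mu\sqrt N\le C\ell^{-k}$, G3 shows that on $\mathcal G_i$

$$\lambda|X_i|\le Cc_1\ell^{1-k}\Xi_i\le Cc_1\Xi_i^{1/k}.$$

For small $c_1$, the inequality $e^x\le1+x+x^2e^{|x|}$ and G1 yield

$$\mathbb E_i\{e^{\lambda X_i}\mathbf 1_{\mathcal G_i}\}\le1+\lambda\mathbb E_iX_i+C\lambda\mu\sqrt Ne^{-c\ell}+C\lambda^2\mu^2N.$$

The third term bounds the contribution of $\mathcal G_i^c$ to the mean. Because $k\ge2$, we have $\ell\mu N\le CN^{5/2-k-1/k}\le C$. For small $c_1$ and large $N$, the right side is therefore at most $1$ when $Z_i>0$, and at most $2$ in every case.

By induction,

$$\mathbb E\big\{e^{\lambda Z_n}\mathbf 1_{\{\tau\ge n\}\cap\mathcal G_0\cap\dots\cap\mathcal G_{n-1}}\big\}\le1+2n.$$

The probability of reaching $\delta$ by time $\min(\tau,n)$ is thus at most $3n^2e^{-\lambda\delta}+Cne^{-c\ell}$. Take $n=\lfloor e^{c'\ell}\rfloor$ with $c'$ small. ∎

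## Appendix D: Proof of Theorem 3

All estimates are uniform in $0<\mu\le\nu\mu_c$. In this range $r\ge\sqrt{P_d}/\nu$, $\mu M=O(\sqrt N)$ and $\mu N=o(1)$. The function $u$ is uniformly bounded and Lipschitz, and $u/r\le\nu^2$.

Put $\psi_t(z)=z-(\mathcal E(t)+z^2)/(2r)$ and $c_0=(1-\nu^2)/2$. We have $\psi_t(u(t))=0$ and $\psi_t'(z)=1-z/r$. For a small constant $\delta_1>0$, it follows that

$$\psi_t(u+\delta_1)\ge c_0\delta_1,\qquad\psi_t(z)\le-c_0\delta_1\quad\text{for }z\le u-\delta_1.\tag{17}$$

### A. A Lyapunov function

Set $\bar u=u(t)+\delta_1$ and $\bar a=\bar u\sqrt{k/N}$. For $m>q$, let $a_m=|\theta_{\mathcal A}|_m$ and $w_m=1-\bar a/\max(a_m,\bar a)$. Define

$$\Psi(\theta,t)=\sum_{m>q}(a_m-\bar a)_+^2+k\|\theta_{\mathcal B}-x(t)\|^2,\qquad\Sigma=\sum_{m>q}(a_m-\bar a)_+.$$

Note that $\Sigma=\sum w_ma_m\ge\bar a\sum w_m$. Since $\sum_{m>q}a_m^2=k\|\theta_{\mathcal A}\|^2$,

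$$\|\theta_{\mathcal A}\|\le\bar u+\sqrt\Psi,\qquad\|\theta_{\mathcal B}-x\|\le\sqrt\Psi,\qquad\max_{m>q}|\theta|_m\le\bar a+2\sqrt\Psi.\tag{18}$$

Let $W$ be diagonal, with entry $\sum_m\alpha_mw_m$ on $\mathcal A$ and entry $k$ on $\mathcal B$. Then $0\preceq W\preceq kI$ and $\nabla\Psi=2(W\theta-kx)$. Each term $(a_m-\bar a)_+^2$ is the squared distance from $D_m^{1/2}\theta_{\mathcal A}$ to a ball. Hence

$$0\le\Psi(\theta+z,t)-\Psi(\theta,t)-z^\top\nabla\Psi\le k\|z\|^2.\tag{19}$$

Write $\Psi_i=\Psi(\theta(i),\mu i)$. We claim that, whenever $\Psi_i\le1$,

$$\mathbb E_i\Psi_{i+1}-\Psi_i\le-2\mu\Psi_i-2\mu k\eta\,\Sigma\Big(1-\frac V{2r\bar u}-o(1)\Big)+o(\mu).\tag{20}$$

### B. Proof of the drift inequality

By (18), $\|\theta\|\le C$. We split one iteration into three moves: advance $t$ by $\mu$, subtract $\mu\eta g$, and add $\mu eh$. Both $e$ and $g$ are computed at the original $\theta$.

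By (6), the first two moves change $\theta,x,\bar u,\Psi$ by $O(\mu\sqrt N)$ and $\Sigma$ by $O(\mu N)$. All these changes are $o(1)$. In terms that carry a factor $\mu$, we may therefore use the original values at a cost of $o(\mu)$. Put

$$I_1=(\theta_{\mathcal B}-x)^\top(\theta^\circ-x),\qquad I_2=\Omega(\theta_{\mathcal P})-\Omega(x).$$

**Advancing time.** Almost everywhere, $\dot x=\theta^\circ-x-\eta\zeta$, where $\zeta\in\mathbb R^{\mathcal P}$ is a subgradient of $\Omega$ at $x$. In particular $\zeta^\top(\theta_{\mathcal P}-x)\le I_2$. Also $\bar a$ changes by $O(\mu/\sqrt N)$. The change of $\Psi$ is thus at most

$$-2\mu kI_1+2\mu k\eta I_2+o(\mu)\Sigma+o(\mu).\tag{21}$$

**The penalty move.** For $m\le q$, A3 shows that $g_m$ is supported on $\mathcal B$. Therefore

$$\tfrac12\nabla\Psi^\top g_m=k(\Delta_m-x^\top g_m)\ge k(|\theta_{\mathcal P}|_m-|x|_m)-o(1).$$

These $q$ terms sum to at least $kI_2-o(1)$.

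For $m>q$ we have $x^\top g_m=0$. Put

$$Q_m=\frac{\theta^\top WD_m\theta}{|\theta|_m},\qquad A_m=\theta_{\mathcal A}^\top WD_m\theta_{\mathcal A},$$

and read $0/0$ as $0$. Since $A_m\le ka_m^2$ and $|\theta|_m^2=a_m^2+|\theta_{\mathcal B}|_m^2$,

$$Q_m=\frac{A_m+k|\theta_{\mathcal B}|_m^2}{|\theta|_m}\ge\frac{A_m}{a_m^2}|\theta|_m\ge\frac{A_m}{a_m}.$$

The weight $w_m$ is nondecreasing in $a_m$, while $1/a_m$ is decreasing. Chebyshev's sum inequality, with probabilities $\alpha_m/k$, gives

$$Q:=\sum_{m>q}Q_m\ge\sum_{\alpha\in\mathcal A}\theta_\alpha^2\Big(\sum_m\alpha_mw_m\Big)\Big(\sum_m\frac{\alpha_m}{a_m}\Big)\ge k\sum_{\alpha\in\mathcal A}\theta_\alpha^2\sum_m\frac{\alpha_mw_m}{a_m}=k\Sigma.$$

Terms with $\theta_\alpha=0$ are omitted here.

By A3 and $W^2\preceq kW$,

$$\theta^\top Wg_m\ge(1-\xi_N)Q_m-2\xi_N(kQ_m|\theta|_m)^{1/2}.$$

The last terms sum to at most $2\xi_N(kQ\,\Omega(\theta))^{1/2}\le C\xi_NN^{1/4}\sqrt Q=o(1)(1+Q)$. The remainder in (19) is $O(\mu^2N)=o(\mu)$. This move therefore changes $\Psi$ by at most

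$$-2\mu k\eta I_2-2\mu k\eta(1-o(1))\Sigma+o(\mu).\tag{22}$$

**The data move.** In this paragraph, $a_m$, $w_m$ and $\theta_{\mathcal A}$ refer to the point reached after the first two moves. We have $\mathbb E_i\{eh\}=\theta^\circ-\theta(i)$ and $w_ma_m^2\ge(a_m-\bar a)_+^2$. So the term linear in $\mu eh$ has mean at most

$$-2\mu\Psi+2\mu kI_1+o(\mu).\tag{23}$$

The quadratic term on $\mathcal B$ has mean $O(\mu^2N^{k-1})=o(\mu)$.

On $\mathcal A$, let $F(z)=(\sqrt z-\bar a)_+^2$. Its derivative $F'(z)=1-\bar a/\max(\sqrt z,\bar a)$ satisfies

$$|F'(z')-F'(z)|\le\frac{|z'-z|}{\max(z,\bar a^2)}.$$

The move changes $a_m^2$ by

$$z_m=2\mu e\,h^\top D_m\theta_{\mathcal A}+\mu^2\frac{kM}Ne^2Y_m.$$

By G1, $\mathbb E_iz_m^2\le C\mu^2(a_m^2+1/N)\le C\mu^2\max(a_m^2,\bar a^2)$. Hence

$$\mathbb E_iF(a_m^2+z_m)\le F(a_m^2)+w_m\mathbb E_iz_m+C\mu^2.$$

The remainders sum to $o(\mu)$. The first part of $z_m$ was counted in (23).

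For the second part, (15), independence of the $y_m$, and $0\le w_m\le1$ give

$$\Big\|\sum w_m(Y_m-1)\Big\|_{L^2}\le o(1)\sum w_m+\Big(2\sum w_m\Big)^{1/2}\le o(1)\sum w_m+N^{1/4}.$$

We have $\mu^2kM/N=\mu k\eta\sqrt{k/N}/r$ and $\sum w_m\le\Sigma/\bar a$. Therefore

$$\mu^2\frac{kM}N\,\mathbb E_i\Big\{e^2\sum w_mY_m\Big\}\le\mu k\eta\,\Sigma\,\frac{V+o(1)}{r\bar u}+o(\mu).\tag{24}$$

When (21)–(24) are added, the terms in $I_1$ and $I_2$ cancel. This proves (20).

### C. Proof of part (a)

By (18),

$$\big|V-\mathcal E-\|\theta_{\mathcal A}\|^2\big|\le C\sqrt\Psi,\qquad V\le\mathcal E+\bar u^2+C\sqrt\Psi.\tag{25}$$

Choose $\delta_2>0$ much smaller than $\delta_1^2$, and let $\tau$ be the first time that $\Psi_i>\delta_2$. Before $\tau$, (17) and (25) make the bracket in (20) positive for large $N$. The drift is then at most $-2\mu\Psi_i+o(\mu)$.

Apply Lemma 1 to $Z_i=\Psi_i-\delta_2/2$, noting that $\Psi_0=0$. By (19), its first condition holds with $\Xi_i=C(1+e^2+(h^\top\nabla\Psi)^2)$, where the bounded gradient is taken just before the data move. Hence $\tau>e^{c\ell}$ except with probability $e^{-c\ell}$.

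It remains to bound $\|\theta_{\mathcal A}\|$ from below. Before $\tau$, (6), (16) and (25) give

$$\begin{aligned}\mathbb E_i\|\theta_{\mathcal A}(i+1)\|^2-\|\theta_{\mathcal A}\|^2&\ge2\mu\eta\sqrt{kN}\Big(\frac V{2r}-\|\theta_{\mathcal A}\|-o(1)\Big)\\&\ge2\mu\eta\sqrt{kN}\big(-\psi_t(\|\theta_{\mathcal A}\|)-C\sqrt{\delta_2}-o(1)\big).\end{aligned}$$

By (17), this is at least $c\mu\sqrt N$ if $\|\theta_{\mathcal A}\|\le u-\delta_1$.

Let $\underline u(t)=\min(1,t/\delta)(u(t)-\delta_1)_+$. Its square changes by $O(\mu)$ per iteration. So Lemma 1 applies to $Z_i=\underline u(\mu i)^2-\|\theta_{\mathcal A}(i)\|^2$, with the first condition verified as before. Outside an event of probability $e^{-c\ell}$, we obtain $Z_i<\delta_1^2$, and hence

$$\|\theta_{\mathcal A}(i)\|\ge u(\mu i)-2\delta_1\qquad\text{for }\delta/\mu\le i\le\min(\tau,e^{c\ell}).$$

Together with (18), this proves part (a) when $\delta_1$ and $\delta_2$ are small enough.

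### D. Proof of part (b)

Take $|\alpha|=k$ with $\theta_\alpha^\circ\ne0$. Then $\theta_\alpha^*\ne\theta_\alpha^\circ$. Otherwise, shrinking that coordinate would lower the penalty to first order and raise the quadratic term only to second order. So the degree-$k$ homogeneous part of $(\theta^\circ-\theta^*)^\top h$ is bounded away from zero on some ball $\mathcal O\subset\mathbb R^q$.

For a large constant $t_0$ and $t_0/\mu\le i<\tau_\delta$, we have $\|\theta_{\mathcal P}(i)-\theta^*\|\le2\delta$. If $\delta$ is small, the polynomial $(\theta^\circ-\theta_{\mathcal P}(i))^\top h$ then has absolute value at least $c\Lambda^k$ on $\Lambda\mathcal O$, for all large $\Lambda$. This polynomial is the conditional mean of $e(i)$ given the past and $y_1,\dots,y_q$.

The event $(y_1,\dots,y_q)\in\Lambda\mathcal O$ has probability at least $e^{-C\Lambda^2}$. Given any such values, G1 and (15) show that $e^2\ge c\Lambda^{2k}$ and $\|h_{\mathcal A}\|^2\ge M/2$ hold together with probability at least $c$. In that case,

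$$\|\mu eh_{\mathcal A}\|^2\ge c\mu^2M\Lambda^{2k}\ge c(\Lambda^2/\ell)^k.$$

Take $\Lambda^2=C_1\ell$ with $C_1$ large. The penalty move is $o(1)$, so (7) fails at time $i+1$.

Thus every iteration after $t_0/\mu$ ends the tracking with conditional probability at least $e^{-C\ell}$. Since $1/\mu$ is polynomial in $N$, part (b) follows after enlarging $C$. ∎

## Appendix E: Proof of Theorem 4

Put $v=\theta(i)-\theta^\circ$ and $a=\mu^2M$. Write $V_{i+1}=V(1+X)$, where $X=X'+X''$ and

$$X'=\frac{2\mu\,v^\top(eh-\eta g)}V,\qquad X''=\frac{\mu^2\|eh-\eta g\|^2}V\ge0.$$

Given the past, these are Gaussian polynomials of degree at most $4k$. By (6), (16) and G1,

$$\begin{aligned}\mathbb E_iX'&=-2\mu\|v\|^2/V+O(\mu\sqrt{N/V}),&\qquad\|X'\|_{L^2}&\le C\mu(1+\sqrt{N/V}),\\\mathbb E_iX''&=(1+o(1))a,&\qquad\|X''\|_{L^2}&\le Ca.\end{aligned}\tag{26}$$

If $\mu M\le2-\delta$, this gives $\mathbb E_iV_{i+1}\le(1-\mu\delta/4)V+C\mu N$. The first assertion of (a) follows.

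### A. Escape from a large error

Let $\mu M\ge2+\delta$, $p=1/(16k)$ and $V_*=C_0N/(\mu M)^2$. For a large constant $C_0$, we claim that

$$\mathbb E_iV_{i+1}^{-p}\le\big(1-c\min(a,1)\big)V^{-p}\qquad\text{whenever }V\ge V_*.\tag{27}$$

For such $V$, (26) and G1 give $\mathbb E_iX\ge ca$ and $\|X\|_{L^4}\le Ca$. Since $2p<1/(4k)$, G2 gives

$$\mathbb E_i(1+X)^{-2p}\le C(1+ca)^{-2p}.\tag{28}$$

We distinguish three ranges of $a$, with $a_0$ a small constant and $a_1$ a large one.

- **$a\le a_0$.** For $x>-1$ we have $(1+x)^{-p}\le1-px+Cx^2(1+(1+x)^{-p})$. By (28) and Cauchy–Schwarz, $\mathbb E_i(1+X)^{-p}\le1-ca+Ca^2$.
- **$a\ge a_1$.** Inequality (28) gives $\mathbb E_i(1+X)^{-p}\le1/2$.
- **$a_0\le a\le a_1$.** Since $V\ge\sigma^2$, we have $\|X'\|_{L^2}=O(\sqrt{N/M})=o(1)$. By (28), events of vanishing probability contribute $o(1)$ to $\mathbb E_i(1+X)^{-p}$. So this mean is at most $\mathbb E_i(1+X'')^{-p}+o(1)$. By G1, $X''\ge a_0/4$ with probability at least $c$, and the mean is at most $1-c$.

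This proves (27).

Now let $K>K'\ge V_*$, and start at a stopping time at which $V\ge K$. Apply the maximal inequality and the convergence theorem to the supermartingale $(1-c\min(a,1))^{-i}V_i^{-p}$, stopped when $V_i<K'$. They give

$$\mathbb P\big(V\text{ stays at least }K'\text{ and tends to }\infty\big)\ge1-(K'/K)^p.\tag{29}$$

### B. Almost sure divergence

Fix $N$ and $\mu$. Since $h_0=1$, the constant coefficient of $\theta(i+1)$ contains the independent term $\mu\varrho(i)$. Hence $V_{i+1}\ge2V_*$ has conditional probability bounded away from zero, uniformly in the past. By (29), the same is true of the event $\{V_i\to\infty\}$. Lévy's zero–one law shows that this event has probability one.

### C. Proof of part (b)

Here $V_*\le C$. Choose a constant $K'\ge V_*$ such that $V\ge K'$ implies $\|\theta-\theta^*\|\ge\|\theta^*\|$, and choose a small $\delta'\le\delta$. For a large constant $K$, let $\tau$ be the first time that $V\ge K$ or $\|\theta_{\mathcal P}\|>\delta'$.

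Before $\tau$, we have $\|\theta-\theta^*\|\ge\|\theta^*\|-\delta$. It suffices to show that $\tau<\infty$ and $V_\tau\ge K$ with probability tending to one. We can then apply (29) and let $K\to\infty$.

Consider any sequence of admissible steps. Passing to a subsequence, either $a\to\infty$ or $a$ is bounded. In the first case, $\|\theta(1)\|^2=a\,d(0)^2\|h\|^2/M\to\infty$ in probability, and we are done.

Suppose that $a$ is bounded. We have $\mu=o(a)$, $\mu\eta\sqrt{kN}=ar$ and $r\le\sqrt{P_d}/(1+\delta)$. Before $\tau$, also $V\ge P_d+\|\theta\|^2-C\delta'$. By (6) and (16),

$$\mathbb E_i\|\theta(i+1)\|^2-\|\theta\|^2\ge a\big(V-2r\|\theta\|-o(1)\big)\ge a\big(P_d-r^2-C\delta'-o(1)\big)\ge ca.$$

The increments of $\|\theta\|^2$ before $\tau$ have $L^2$ norm $O(a)$. The largest of the first $n$ therefore has mean $O(a\sqrt n)$. Optional stopping gives

$$can\,\mathbb P(\tau>n)\le\mathbb E\|\theta(\min(\tau,n))\|^2\le C+Ca\sqrt n.$$

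Take $n=\lceil N^{-1/4}/\mu\rceil$. Then $n\to\infty$ and $an\to\infty$, so $\mathbb P(\tau>n)\to0$.

Finally, the first inequality in (6) gives $\|g_{\mathcal P}\|\le C$. Hence

$$\mathbb E\max_{i\le\min(\tau,n)}\|\theta_{\mathcal P}(i)\|\le C\mu n\to0.$$

With probability tending to one, the stop is therefore caused by $V_\tau\ge K$. ∎

## Appendix F: Proof of Theorem 5

The recursion in $\theta$ is invariant under permutations of the inputs, so take $S=\{1,\dots,k\}$ and $q=k$. For $b>0$, the gradient of $\Omega$ on $\mathbb R^{\mathcal P}$ at $b\theta^\circ$ is $k\theta^\circ$. Consequently,

$$\theta^*=(1-k\eta)\theta^\circ,\qquad x(t)=(1-e^{-t})\theta^*,\qquad J(0)-J(\theta^*)=\tfrac12(1-k\eta)^2.$$

Apply Theorem 3(a) to the range $\mu\le\mu_c/2$, with $\delta=(1-k\eta)/100$. Call its exponent constant $c_*$. This constant does not depend on the smaller $\nu$ that we now choose.

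We have $u\le P_d/r=\nu\sqrt{P_d}$, which is at most $\delta$ for small $\nu$. Outside an event $\mathcal F$ of probability at most $e^{-c_*\ell}$, the iterates are thus bounded by $C$ up to time $T$, and

$$\|\theta(T)-\theta^*\|\le e^{-1}\|\theta^*\|+3\delta\le0.4\,\|\theta^*\|.$$

Outside $\mathcal F$, every parent therefore has score at least $0.6(1-k\eta)$. Every other score is at most $\delta$ by (7). This proves the recovery claim.

It remains to bound the contribution of $\mathcal F$ to the second moments. By (26), $\|X\|_{L^2}=o(1)$. Using $\sqrt N\,V^{3/2}\le V^2+N^2$, we get

$$\mathbb E_iV_{i+1}^2\le V^2(1+\|X\|_{L^2})^2\le\big(1+C\mu^2M+C\mu\big)V^2+C\mu N^2.$$

Since $\mu T\le2$ and $\mu M\le C\nu\sqrt N$, iteration gives $\mathbb EV_i^2\le CN^2e^{C\nu\sqrt N}$ for $i\le T$. The constant $C$ does not depend on $\nu$.

Choose $\nu$ so small that $C\nu<c_*/2$. Since $\ell\ge\sqrt N$, Cauchy–Schwarz gives

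$$\max_{i\le T}\mathbb E\{V_i\mathbf 1_{\mathcal F}\}\le CNe^{-c_*\ell/4}\to0.$$

This proves the mean-square deviation bound, and L1–L2 with $\bar\gamma=U^\top\theta^*$. Condition (C) holds because the covariances are exact. Condition (S) follows from $\sum_m\Delta_m^2\le k\|\theta\|^2$. ∎
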